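# How Far the Linear Frequency Principle Reaches: Sharp Sobolev Lower Bounds for Antisymmetrically Initialized Two-layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear frequency principle (LFP) models a wide two-layer ReLU network by an interpolant that penalizes high frequencies through an FP-norm. We determine in which Sobolev norms a model of this kind can be accurate. We study gradient flow on a fixed finite dataset whose labels are not all zero. The initialization is antisymmetrical, with $N$ i.i.d. pairs of neurons, uniform knots, bounded weights, and isotropic input weights bounded away from zero. The output scale is $\alpha\propto N^{-a}$ with $a<1$.

For $0\le s<3/2$, the trained network converges to its kernel limit in $H^s$ if and only if $s<\frac12+\frac1{2(1-a)}$. For $a<1/2$ and $1/2<s<3/2$, the best deterministic prediction has squared $H^s$ error of order $N^{-1}(\alpha N)^{2s-1}$. The scaling $a=0$, for which the LFP model was proposed, is exactly critical for $H^1$. There the input gradient has a compound Poisson limit, and the Lipschitz constant grows like $\log N/\log\log N$. In one dimension, the squared FP-norm of the network then exceeds that of its own limit by an explicit positive amount. At this scaling, the network does not minimize the FP-norm even at infinite width.

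## 1 Introduction

An over-parameterized network can fit its training data in many ways, and a basic problem is to describe the fit that training selects. The Frequency Principle says that low frequencies are preferred (Xu et al., 2019; Rahaman et al., 2019). Zhang et al. (2019a) made this quantitative for wide two-layer ReLU networks. Their LFP model selects the interpolant of least FP-norm, and their experiments show that it predicts the values of the trained network.

The FP-norm, however, measures derivatives, and so do the Lipschitz constant and the sensitivity of a network to its input. Agreement of function values does not control these quantities. We therefore ask:

> *In how strong a norm can the LFP model, or any other deterministic model, predict the trained network?*

We answer this question for the nonlinear gradient flow with antisymmetrical initialization, under the assumptions of Section 3.2. The answer depends on the output scale $\alpha\propto N^{-a}$ through

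$$s_*(a)=\frac12+\frac1{2(1-a)}.$$

All scalings $a<1$ have the same kernel limit $h_\infty$, but they approach it differently.

| Scaling | Convergence to $h_\infty$ in $H^s$, $0\le s<3/2$ | FP-norm of the network, $d=1$ |
|---|---|---|
| $1/2\le a<1$ | for all $s$ | tends to that of $h_\infty$ |
| $0<a<1/2$ | iff $s<s_*\in(1,3/2)$ | tends to that of $h_\infty$ |
| $a=0$ | iff $s<1$ | tends to a strictly larger value |
| $a<0$ | iff $s<s_*\in(1/2,1)$ | tends to infinity |

Thus making training lazier than the tangent kernel scaling $a=1/2$ shrinks the range of norms in which the linear model is valid. The lower bounds hold against every deterministic prediction, so no change of frequency weight or kernel removes them.

The networks that Zhang et al. compare with the LFP model have weights of order one and no normalizing factor, which is the case $a=0$. For this case we compute the excess FP-norm in one dimension. In every dimension, we also find the limiting distribution of the input gradient and the leading term of the Lipschitz constant.

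## 2 Related works

Luo et al. (2020) computed the LFP operator more fully, including a term omitted by Zhang et al. (2019a). Both works start from the infinite-width kernel dynamics of Jacot et al. (2018). The accuracy of linearization at finite width or finite scale is studied by Du et al. (2019), Lee et al. (2019), Chizat et al. (2019) and Boix-Adserà and Littwin (2023). Our Lemma 9 refines the bootstrap argument of Du et al.

The closest convergence theorem is that of Jin and Montúfar (2023). They prove uniform convergence of a trained network to a spline at rate $O_P(N^{-1/2})$, in a parametrization where the output layer dominates the training. Heiss et al. (2019) obtain convergence in $W^{1,\infty}$ for univariate networks with a frozen first layer. The effect studied here comes from the motion of the first layer. Williams et al. (2019) describe kernel and adaptive regimes in one dimension.

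Luo et al. (2021) give a phase diagram in which the scalings $a<1$ belong to a single linear regime. They also observe experimentally that the interpolant is jagged at the tangent kernel scaling. Our results subdivide this regime. We are not aware of an earlier Sobolev threshold, compound Poisson limit or FP-norm gap for trained networks. The order $\log N/\log\log N$ is that of the classical maximum load problem, and we adapt the second moment proof used there (Raab and Steger, 1998).

## 3 Notation and setup

### 3.1 Notation

We use the parametrization of Zhang et al. (2019a). For $q=(w,r,l)\in\mathbb R\times(\mathbb R^d\setminus\{0\})\times\mathbb R$, write

$$e=\frac r{|r|},\qquad p(x,q)=e\cdot x-l,\qquad \phi(x,q)=w\,\sigma(r\cdot x-|r|l),$$

where $\sigma(z)=\max(z,0)$. Put $x_\perp=x-(e\cdot x)e$. With the antisymmetrical initialization of Zhang et al. (2019b), the network is

$$h(x)=\alpha\sum_{i=1}^N\big[\phi(x,q_i^+)-\phi(x,q_i^-)\big],\qquad q_i^+(0)=q_i^-(0)=q_i .$$

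Here $\alpha=\alpha_0N^{-a}$, with $\alpha_0>0$ and $a<1$ fixed. Define

$$\delta=\frac1{2\alpha N},\qquad v_N(s)=\frac{\delta^{1-2s}}N .$$

Then $\delta\to0$ and $v_N(1)=2\alpha$. The symbol $\nabla$ denotes the gradient in $x$, and $\|\cdot\|_2$ is the norm of $L^2(\Omega)$, with $\Omega$ as below. Constants $C$ do not depend on $N$.

### 3.2 Setup

The following assumptions hold throughout, except that Theorem 7 replaces random sampling by a deterministic choice.

**Initialization.** The $q_i$ are i.i.d. with law $\mu$, under which $w,r,l$ are independent and $l$ is uniform on $[-L,L]$. Both $w$ and $r$ have bounded, compactly supported densities of bounded variation. The density of $r$ is radial and vanishes near the origin.

**Data.** The points $x_1,\dots,x_M$ are fixed and distinct, with $|x_j|<L$. The label vector $y$ is nonzero. The domain $\Omega$ is any open ball centred at the origin that contains the $x_j$.

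**Training.** All parameters follow the gradient flow of $\frac12\sum_j(h(x_j)-y_j)^2$. We understand the flow as a differential inclusion, in which $\sigma'(0)$ may take any value in $[0,1]$. Our results hold for every measurable choice of solution. By Lemma 9, with probability tending to one the flow converges to an interpolating network. We denote this network by $h_N$, and set $h_N=0$ otherwise.

## 4 An effective model of the trained network

Let

$$K(x,z)=\mathbb E\big[\nabla_q\phi(x,q)\cdot\nabla_q\phi(z,q)\big].$$

The matrix $\mathbf K=(K(x_j,x_k))_{j,k}$ is invertible by Lemma 1 below. Set

$$c=\mathbf K^{-1}y,\qquad h_\infty(x)=\sum_jc_jK(x,x_j),\qquad V(q)=\sum_jc_j\nabla_q\phi(x_j,q).$$

The function $h_\infty$ is the long-time limit of the kernel dynamics from which the LFP model is derived. For $d=1$ and $|x|,|z|\le L$, integration over $l$ gives

$$K(x,z)=\frac1{4L}\Big(\frac A6|x-z|^3-B|x-z|\Big)+\frac A2xz+\frac{AL^2}6+\frac B2, \tag{1}$$

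where $A=\mathbb E(r^2+w^2)$ and $B=\mathbb E(r^2w^2)$. Away from $\xi=0$, the Fourier transform of the bracket is proportional to the LFP weight

$$\gamma(\xi)^2=A\xi^{-4}+4\pi^2B\xi^{-2}.$$

To retain the fine structure of the network, we move each pair as the linear theory predicts, but we do not linearize its output. Define

$$z^\pm=q\pm\delta V(q),\qquad F(x,q)=\frac{\phi(x,z^+)-\phi(x,z^-)}{2\delta},$$

$$\tilde h_N=\frac1N\sum_{i=1}^NF(\cdot,q_i),\qquad \bar h_N=\mathbb E\,\tilde h_N .$$

We call $\tilde h_N$ the *ramp model*.

### 4.1 Rationalization of the ramp model

A hyperplane through $x$ is displaced there at the rate $\nabla_qp\cdot V$, evaluated at $l=e\cdot x$. Including the restriction $|l|<L$, this rate is

$$\tau_x(w,r)=\mathbf 1_{\{|e\cdot x|<L\}}\;w\sum_{j:\,e\cdot x_j>e\cdot x}c_j\Big(|r|+\frac{x_\perp\cdot x_j}{|r|}\Big). \tag{2}$$

Informally, training separates the two hyperplanes of a pair by $2\delta|\tau_x|$. Between them the pair forms a ramp of slope $\alpha|w||r|$. A typical point lies on about $N\delta\asymp1/\alpha$ ramps, so the slopes average out only if $\alpha\to0$. The variance of the gradient, integrated over $\Omega$, is about $\alpha\mathcal D$, where

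$$\mathcal D=\frac1{2L}\int_\Omega\mathbb E\big[w^2|r|^2|\tau_x|\big]\,dx .$$

Away from the ramps, only the change in $wr$ is visible. We describe it by

$$U(q)=V_w\,r+w\,V_r,\qquad S(x)=\mathbb E\big[U(q)\mathbf 1_{\{p(x,q)>0\}}\big],$$

where $V=(V_w,V_r,V_l)$. The next two statements justify the model. All proofs are in the Appendix.

**Lemma 1.** *The matrix $\mathbf K$ is positive definite, and $\mathcal D>0$.*

**Proposition 2.** *For $1/2<s<s'<3/2$:*

*(i)* $\|h_N-\tilde h_N\|_{H^s(\Omega)}^2=o_P(v_N(s))+O_P(\delta^{3-2s})$;

*(ii)* $\mathbb E\|\tilde h_N-\bar h_N\|_{H^s(\Omega)}^2\le Cv_N(s)$;

*(iii)* $\|\bar h_N-h_\infty\|_{H^s(\Omega)}\le C\delta^{1-s/s'}$.

## 5 The limit of accuracy of deterministic models

A piecewise affine function with a kink in $\Omega$ does not belong to $H^{3/2}(\Omega)$. The relevant range is therefore $s<3/2$.

**Theorem 3.** *Let $a<1$ and $0\le s<3/2$. Then $\|h_N-h_\infty\|_{H^s(\Omega)}\to0$ in probability if and only if $s<s_*(a)$.*

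The next theorem shows that no other model does better. A *deterministic prediction* is any sequence of non-random functions $g_N$. It may depend on the data, $\mu$, $\alpha$ and $N$.

**Theorem 4.** *Let $a<1/2$ and $1/2<s<3/2$.*

*(i) Every deterministic prediction $g_N\in H^s(\Omega)$ satisfies*

$$\lim_{\kappa\downarrow0}\ \limsup_{N\to\infty}\ \mathbb P\Big(\|h_N-g_N\|_{H^s(\Omega)}^2\le\kappa\,v_N(s)\Big)=0 .$$

*This order is attained: $\|h_N-\bar h_N\|_{H^s(\Omega)}^2=O_P(v_N(s))$.*

*(ii) Every deterministic prediction $g_N\in H^1(\Omega)$ satisfies*

$$\|\nabla h_N-\nabla g_N\|_2^2\ge(1+o_P(1))\,\alpha\mathcal D,$$

*with asymptotic equality for $g_N=\bar h_N$.*

*If $a\le1/4$, both optimality statements also hold with $h_\infty$ in place of $\bar h_N$.*

## 6 FP-norm and Lipschitz constant of the trained network

### 6.1 The FP-norm is not minimized

Let $d=1$. The functions $h_N$ and $h_\infty$ are affine on each side of a bounded interval. For such functions the FP-norm is

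$$\|g\|_\gamma^2=\int_{\xi\ne0}\gamma(\xi)^{-2}|\hat g(\xi)|^2\,d\xi=\frac1{16\pi^4}\int\frac{|\widehat{g''}(\xi)|^2}{A+4\pi^2B\xi^2}\,d\xi ,$$

with the convention $\hat g(\xi)=\int g(x)\exp(-2\pi\mathrm i\xi x)\,dx$. For $\Omega\supset[-L,L]$, formula (2) gives

$$\mathcal D=\frac{\mathbb E|wr|^3}{4L}\int_{-L}^L\Big(\Big|\sum_{x_j>x}c_j\Big|+\Big|\sum_{x_j<x}c_j\Big|\Big)dx . \tag{3}$$

**Corollary 5.** *Let $d=1$, with $\mathcal D$ as in (3). Then, in probability,*

$$\|h_N\|_\gamma^2\longrightarrow\begin{cases}\|h_\infty\|_\gamma^2,&0<a<1,\\[2pt] \|h_\infty\|_\gamma^2+\dfrac{\alpha\mathcal D}{16\pi^4B},&a=0,\\[4pt] \infty,&a<0.\end{cases}$$

By (1), the linear spline part of $h_\infty$ is $-\frac B{4L}\sum_jc_j|x-x_j|$. Formula (3) shows that $\mathcal D$ is at least $\mathbb E|wr|^3/\mathbb E|wr|^2$ times the total variation of this part on $[-L,L]$.

Since $h_\infty$ interpolates the data, the least FP-norm of an interpolant is at most $\|h_\infty\|_\gamma$. Multiplying the labels by $\lambda>0$ multiplies $\|h_\infty\|_\gamma^2$ by $\lambda^2$, but multiplies $\mathcal D$ only by $\lambda$. Hence, at $a=0$, the limiting FP-norm of the network can exceed the minimum by an arbitrarily large factor.

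### 6.2 The input gradient

We return to general $d$. Let $m_*=\operatorname{ess\,sup}|w||r|$. Let $\Pi_x$ be the compound Poisson vector with characteristic function

$$k\mapsto\exp\Big(\frac1{2\alpha L}\,\mathbb E\Big[|\tau_x|\big(\exp(\mathrm i\,\alpha\operatorname{sgn}(\tau_x)\,w\,k\cdot r)-1\big)\Big]\Big).$$

**Theorem 6.** *Let $a=0$. The following limits hold in probability.*

*(i) For every bounded Lipschitz $\Phi:\mathbb R^d\to\mathbb R$,*

$$\int_\Omega\Phi(\nabla h_N(x))\,dx\longrightarrow\int_\Omega\mathbb E\,\Phi\big(S(x)+\Pi_x\big)\,dx .$$

*(ii) The Lipschitz constant on $\Omega$ satisfies*

$$\frac{\log\log N}{\log N}\operatorname{Lip}(h_N)\longrightarrow d\,\alpha\,m_* .$$

The limit in (ii) is the same for every admissible dataset.

### 6.3 Deterministic initializations

One might try to remove these fluctuations by placing the neurons evenly. When $\alpha$ is a sufficiently large constant, no placement succeeds.

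**Theorem 7.** *There are $\alpha_*,c_*>0$, depending only on $\mu$, the data and $\Omega$, with the following property. Let $a=0$ and $\alpha\ge\alpha_*$. For each $N$, choose $q_1,\dots,q_N\in\operatorname{supp}\mu$ so that the empirical measures converge weakly to $\mu$. Then*

$$\|h_N-h_\infty\|_2\to0,\qquad\liminf_{N\to\infty}\|\nabla h_N-\nabla h_\infty\|_2^2\ge c_*\alpha .$$

**Remark 8.** Training the usual parameters $(w,r,b)$, with $b=-|r|l$, multiplies the parameter gradient by a smooth positive definite matrix $G(q)$. Insert $G$ in the definitions of $K$ and $V$, and define $\tau_x$ from $\nabla_qp\cdot V$ as before. The proofs of Theorems 3, 4, 6 and 7 then apply to this flow too. They use the explicit form of (2) only through the fact that its $j$-th term is continuous and equals a positive multiple of $c_jw$ at $x=x_j$. That value is now $c_jw|r|\,\nabla_qp\cdot G\nabla_qp$.

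## 7 Discussion

Our results are consistent with the experiments of Zhang et al. (2019a), which compare function values. They show exactly how far such a comparison can be strengthened. At the original scaling, the kernel prediction is valid in $H^s$ for every $s<1$, and no deterministic prediction is valid in $H^1$.

The a priori bound of Zhang et al. rests on the fact that the LFP solution has no larger FP-norm than the target. By Corollary 5, the corresponding inequality fails for the trained univariate network at $a=0$ when the target is scaled down sufficiently. Generalization bounds for the model must therefore be transferred to the network through a weaker norm.

Our assumptions exclude Gaussian input weights and uniform input weights on an interval containing zero, both of which appear in the original experiments. We also do not treat discrete step sizes or datasets that grow with $N$. For $1/2\le a<1$ we prove convergence but do not determine the optimal rate.

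# Appendix

## A The training dynamics

Fix a compact neighbourhood $\mathcal Q$ of $\operatorname{supp}\mu$ inside $\{r\ne0\}$. On $\Omega\times\mathcal Q$, the function $p$ is smooth, $\phi$ is Lipschitz, and

$$\nabla_q\phi(x,q)=\sigma'(p)\,\big(|r|p,\ w(x-le),\ -w|r|\big).$$

**Proof of Lemma 1.** For $b\in\mathbb R^M$ we have $b\cdot\mathbf Kb=\mathbb E|\sum_jb_j\nabla_q\phi(x_j,q)|^2$. The last component of the sum is

$$-w|r|\sum_jb_j\mathbf 1_{\{e\cdot x_j>l\}}.$$

For almost every $e$, the numbers $e\cdot x_j$ are distinct points of $(-L,L)$. This step function of $l$ therefore vanishes almost everywhere only if $b=0$.

Choose $(w_0,r_0)$ in the support of the law of $(w,r)$ with $|w_0||r_0|=m_*$. By isotropy, we may assume that the numbers $e_0\cdot x_j$ are distinct, where $e_0=r_0/|r_0|$. Among the indices with $c_j\ne0$, take the one that maximizes $e_0\cdot x_j$. Put $x_0=x_j-te_0$ with $t>0$ small. Then $x_0\in\Omega$, $|x_0|<L$, and

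$$e_0\cdot(x_0-x_k)\ne0\ \text{ for }k=1,\dots,M,\qquad \tau_{x_0}(w_0,r_0)=c_jw_0\Big(|r_0|+\frac{|(x_j)_\perp|^2}{|r_0|}\Big)\ne0. \tag{4}$$

Since $\tau$ is continuous near $(x_0,w_0,r_0)$, we get $\mathcal D>0$. ∎

For a constant $C_1$ chosen in the next proof, define the slab

$$\Sigma(q)=\{x\in\Omega:|p(x,q)|\le C_1\delta\}.$$

Its volume is at most $C\delta$, and $\mathbb P(x\in\Sigma(q))\le C\delta$ for each $x$. Call an index $i$ *exceptional* if $\Sigma(q_i)$ contains a training point, and *regular* otherwise. Let $\beta$ be the fraction of exceptional indices. Let $\mathbf K_N$ be the empirical version of $\mathbf K$ at $q_1,\dots,q_N$, and let $z_i^\pm=q_i\pm\delta V(q_i)$.

**Lemma 9.** *There are constants $C_0,C_1,C,\varepsilon_0$, independent of $N$ and $\alpha$, such that the following holds for any $q_1,\dots,q_N\in\operatorname{supp}\mu$. If*

$$\delta+\beta+\|\mathbf K_N-\mathbf K\|\le\varepsilon\le\varepsilon_0,$$

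*then the flow converges to an interpolant, and its final parameters satisfy*

$$|q_i^\pm-q_i|\le C_0\delta\ \text{ for all }i,\qquad|q_i^\pm-z_i^\pm|\le C\delta\varepsilon\ \text{ for regular }i .$$

*For $x\in\Omega\setminus\Sigma(q_i)$, the function $p(x,\cdot)$ has the same nonzero sign at $q_i$, $q_i^\pm$ and $z_i^\pm$.*

*Proof.* Let $u_j=h(x_j)-y_j$, and rescale time by $2\alpha^2N$. For almost every $t$,

$$\dot q_i^\pm=\mp\delta\sum_ju_j\nabla_q\phi(x_j,q_i^\pm),\qquad\dot u=-\mathbf K_N(t)u,$$

where $\mathbf K_N(t)$ is the Gram matrix averaged over the $2N$ current neurons. The chain rule is valid for any choice of $\sigma'(0)$, because the derivative of $p(x_j,q_i^\pm(t))$ vanishes almost everywhere on its zero set.

In $\mathcal Q$ we have $|\dot q_i^\pm|\le C'\delta|u|$. Let $\lambda$ be the least eigenvalue of $\mathbf K$, and put

$$C_0=\max\Big(3C'|y|/\lambda,\ \sup_{\mathcal Q}|V|\Big).$$

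Choose $C_1$ so that moving $q$ by at most $C_0\delta$ changes $p(x,q)$ by at most $C_1\delta$ on $\Omega$. The assertion about signs will then follow from the displacement bound.

Until some displacement reaches $C_0\delta$, regular neurons keep their activation patterns on the data. Hence $\|\mathbf K_N(t)-\mathbf K\|\le C\varepsilon\le\lambda/2$ for small $\varepsilon_0$, and $|u(t)|\le|y|\exp(-\lambda t/2)$. Every displacement is then at most $2C'|y|\delta/\lambda<C_0\delta$. So these bounds hold for all time, and the flow converges.

Put $c'=-\int_0^\infty u\,dt$. Integrating the equation for $u$ gives $y=\mathbf Kc'+O(\varepsilon)$, so $c'=c+O(\varepsilon)$. For regular $i$, the gradients $\nabla_q\phi(x_j,q_i^\pm(t))$ stay within $C\delta$ of their initial values. Integrating the equation for $q_i^\pm$ completes the proof. ∎

For i.i.d. initialization, $\mathbb E\beta\le C\delta$ and $\mathbb E\|\mathbf K_N-\mathbf K\|\le CN^{-1/2}$. By Markov's inequality, it suffices to prove our probabilistic statements on an event $\mathcal G$ where $\beta\le C\delta$ and Lemma 9 applies with the deterministic value

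$$\varepsilon=C(\delta+N^{-1/2}).$$

Taking $C$ large makes $\mathbb P(\mathcal G)$ arbitrarily close to one for large $N$.

Define

$$\iota(x,q)=\mathbf 1_{\{p(x,z^+)>0\}}-\mathbf 1_{\{p(x,z^-)>0\}},$$

which vanishes outside $\Sigma(q)$. At $z^\pm$, the product of the outer and inner weights is $wr\pm\delta U+O(\delta^2)$. Taylor's formula therefore gives

$$F=\nabla_q\phi\cdot V+O(\delta+\mathbf 1_{\Sigma(q)}), \tag{5}$$

$$\nabla F=\frac{wr}{2\delta}\,\iota+U\mathbf 1_{\{p>0\}}+O(\delta+\mathbf 1_{\Sigma(q)}). \tag{6}$$

**Lemma 10.** *Let $x\in\Omega\setminus\{x_1,\dots,x_M\}$ with $|x|\neq L$. Let $\psi$ be continuous with $\psi(0)=0$. Then*

$$\delta^{-1}\,\mathbb E\,\psi\big(wr\,\iota(x,q)\big)\longrightarrow L^{-1}\,\mathbb E\big[|\tau_x|\,\psi(wr\operatorname{sgn}\tau_x)\big].$$

*The left side is bounded uniformly in $x$ and $N$.*

*Proof.* Condition on $(w,r)$. Almost surely, $e\cdot x$ differs from $\pm L$ and from every $e\cdot x_j$. Only values $|l-e\cdot x|\le C_1\delta$ contribute, which gives the uniform bound. If $|e\cdot x|>L$, there is no contribution for small $\delta$. Otherwise $V$ is smooth on this interval of $l$, and

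$$p(x,z^\pm)=e\cdot x-l\pm\delta\tau_x+O(\delta^2).$$

Up to a set of length $O(\delta^2)$, we thus have $\iota=\operatorname{sgn}\tau_x$ on an interval of length $2\delta|\tau_x|$ and $\iota=0$ elsewhere. Dominated convergence finishes the proof. ∎

## B Proof of Proposition 2

Put $\Delta_vg(x)=g(x+v)-2g(x)+g(x-v)$ when $x\pm v\in\Omega$, and $\Delta_vg(x)=0$ otherwise. We use the usual interpolation inequalities between the spaces $H^s(\Omega)$. We also use the following norm equivalence on a ball, valid for $0<s<2$ (DeVore and Sharpley, 1993; Dispa, 2003):

$$\|g\|_{H^s(\Omega)}^2\asymp\|g\|_2^2+\int_{|v|<1}\|\Delta_vg\|_2^2\,|v|^{-d-2s}\,dv . \tag{7}$$

In this section $1/2<s<3/2$ and $\rho=|v|$.

**Lemma 11.** *Let $q,q'\in\mathcal Q$ with $|q-q'|\le\eta\le1$, and put $g=\phi(\cdot,q')-\phi(\cdot,q)$. Then $|\Delta_vg|\le C\min(\rho,\eta)$, and $\Delta_vg(x)=0$ unless $|p(x,q)|\le\rho$ or $|p(x,q')|\le\rho$. Moreover,*

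$$\|g\|_{H^s}^2\le C\eta^{3-2s},\qquad\|\phi(\cdot,q)\|_{H^s}\le C .$$

*Proof.* We have $|g|\le C\eta$, and $g$ is $C$-Lipschitz. Each neuron is affine on either side of its hyperplane. This proves the pointwise claims, and hence $\|\Delta_vg\|_2^2\le C\rho\min(\rho,\eta)^2$. Similarly, $\|\Delta_v\phi\|_2^2\le C\rho^3$. Now apply (7). ∎

**Proof of (i).** Work on $\mathcal G$. The difference $h_N-\tilde h_N$ is the sum of the terms

$$\pm\alpha\big[\phi(\cdot,q_i^\pm)-\phi(\cdot,z_i^\pm)\big].$$

There are at most $CN\delta$ exceptional indices. By Lemma 11, their total contribution has $H^s$ norm at most $C\alpha N\delta\cdot\delta^{3/2-s}\le C\delta^{3/2-s}$.

Let $R$ be the sum over regular indices, and put $\eta=C\delta\varepsilon$. Then $\alpha\eta\le C\varepsilon/N$ and $|R|\le C\varepsilon$. Let $n(x)$ count the terms of $R$ whose second difference at $x$ is nonzero. Lemma 11 gives

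$$|\Delta_vR|\le C\alpha\min(\rho,\eta)\,n,\qquad\int_\Omega n\,dx\le CN\rho,$$

$$n(x)\le\bar n(x):=\#\{(i,\pm):|p(x,z_i^\pm)|\le\rho+C\eta\}.$$

For fixed $(w,r)$, the field $V$ is smooth in $l$ on each of at most $M+1$ intervals. On each of them, $\partial_l\,p(x,z^\pm)=-1+O(\delta)$. Hence $\bar n(x)$ is a sum of two binomial variables with means at most $CN(\rho+\eta)$. A binomial variable with mean $m$ has $k$-th moment at most $C_k(m+m^k)$ for $k\ge1$. For $\rho\ge\eta$, it follows that

$$\mathbb E\,\mathbf 1_{\mathcal G}\|\Delta_vR\|_2^2\le C\varepsilon^2(\rho/N+\rho^2). \tag{8}$$

For $\rho<\eta$, choose $\theta\in(0,1)$ with $2+\theta>2s$, and put $k=(2-\theta)/(1-\theta)$. Hölder's and Jensen's inequalities give

$$\mathbb E\,\mathbf 1_{\mathcal G}\int n^2\le(CN\rho)^\theta\Big(\mathbb E\int\bar n^k\Big)^{1-\theta}\le C(\rho/\eta)^\theta(N\eta+N^2\eta^2).$$

Therefore

$$\mathbb E\,\mathbf 1_{\mathcal G}\|\Delta_vR\|_2^2\le C(\rho/\eta)^{2+\theta}\,\varepsilon^2(\eta/N+\eta^2). \tag{9}$$

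Inserting (8) and (9) in (7), we obtain

$$\mathbb E\,\mathbf 1_{\mathcal G}\|R\|_{H^s}^2\le C\varepsilon^2\eta^{1-2s}/N+C\varepsilon^2(1+\eta^{2-2s})\log N .$$

The first term is at most $C\varepsilon^{3-2s}v_N(s)$. For the second, use $\delta\le\varepsilon$ and $\varepsilon^2\delta^{1-2s}\le C(v_N(s)+\delta^{3-2s})$. These bound it by

$$C\big(v_N(s)+\delta^{3-2s}\big)\big(\delta^{2s-1}+\varepsilon^{3-2s}\big)\log N .$$

Both $\delta$ and $\varepsilon$ decay like powers of $N$. So both terms are $o(v_N(s)+\delta^{3-2s})$, which proves (i).

**Proof of (ii).** By independence and Lemma 11,

$$\mathbb E\|\tilde h_N-\bar h_N\|_{H^s}^2\le N^{-1}\mathbb E\|F\|_{H^s}^2\le CN^{-1}\delta^{-2}\delta^{3-2s}=Cv_N(s).$$

**Proof of (iii).** Taking expectations in (5) gives $\|\bar h_N-h_\infty\|_{L^\infty(\Omega)}\le C\delta$.

Split $\mu$ into finitely many parts according to the activation pattern on the data. The parts are separated by the smooth hypersurfaces $l=e\cdot x_j$, so each has a density $f$ of bounded variation. On each part, $V$ agrees with a smooth compactly supported vector field $W$.

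For small $\delta$, the map $T=\mathrm{id}\pm\delta W$ is a diffeomorphism, and

$$\big\|(f\circ T^{-1})\det DT^{-1}-f\big\|_{L^1}\le C\delta\|f\|_{BV}.$$

For smooth $f$ this follows by differentiating in $\delta$, and the general case follows by approximation. Summing over the parts, we can write $\bar h_N=\int\phi(\cdot,q)\,\nu_N(dq)$, where $\nu_N$ is a signed measure on $\mathcal Q$ of total variation at most $C$.

Lemma 11 now gives $\|\bar h_N\|_{H^{s'}}\le C$. The same bound holds for $h_\infty$ by weak lower semicontinuity. Interpolation between $L^2$ and $H^{s'}$ proves (iii). ∎

## C Proofs of the Sobolev theorems

**Lemma 12.** *Let $Z=\nabla\tilde h_N-\nabla\bar h_N$. Then $\|Z\|_2^2=(1+o_P(1))\alpha\mathcal D$. For every deterministic $\zeta\in L^2(\Omega;\mathbb R^d)$, we have $\mathbb E\langle Z,\zeta\rangle^2\le C\|\zeta\|_2^2/N$.*

*Proof.* Let $X=\nabla F(\cdot,q)$. By (6), $|X|\le C+C\delta^{-1}\mathbf 1_{\Sigma(q)}$. Hence

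$$\|X\|_2^2\le C/\delta,\qquad\|X\|_{L^1}\le C,\qquad\|\mathbb EX\|_{L^\infty}\le C. \tag{10}$$

The Cauchy–Schwarz inequality on the slab gives

$$\mathbb E\langle X,\zeta\rangle^2\le C\|\zeta\|_2^2+C\delta^{-1}\,\mathbb E\int_{\Sigma(q)}|\zeta|^2\le C\|\zeta\|_2^2. \tag{11}$$

This proves the second assertion.

Let $Y_i=\nabla F(\cdot,q_i)-\mathbb EX$, so that

$$\|Z\|_2^2=N^{-2}\sum_i\|Y_i\|_2^2+N^{-2}\sum_{i\ne k}\langle Y_i,Y_k\rangle .$$

By (6), (10) and Lemma 10 with $\psi(z)=|z|^2$, we have $\delta\,\mathbb E\|Y_1\|_2^2\to\mathcal D/2$. The variables $\delta\|Y_i\|_2^2$ are independent and uniformly bounded. The diagonal term is therefore $(1+o_P(1))\mathcal D/(2N\delta)=(1+o_P(1))\alpha\mathcal D$.

By (10) and (11), the off-diagonal term has second moment at most

$$2N^{-2}\,\mathbb E\langle Y_1,Y_2\rangle^2\le CN^{-2}\delta^{-1}\le C\alpha^2\delta .$$

It is thus $o_P(\alpha)$. ∎

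**Proof of Theorem 4.** Since $a<1/2$, we have $\delta^{3-2s}/v_N(s)=N\delta^2\to0$. Proposition 2 gives

$$\|h_N-\tilde h_N\|_{H^s}^2=o_P(v_N(s)),\qquad\|h_N-\bar h_N\|_{H^s}^2=O_P(v_N(s)). \tag{12}$$

We first prove (ii). Let $\zeta$ be a deterministic unit vector of $L^2$ such that $\nabla\bar h_N-\nabla g_N$ is a multiple of $\zeta$. Projecting onto $\zeta^\perp$ gives

$$\|\nabla\tilde h_N-\nabla g_N\|_2^2\ge\|Z\|_2^2-\langle Z,\zeta\rangle^2 .$$

Since $1/N=o(\alpha)$, Lemma 12 and (12) prove the lower bound, with error probabilities uniform in $g_N$. They also give asymptotic equality for $g_N=\bar h_N$.

For (i), let $h_N'$ be an independent copy of $h_N$, and put $g=h_N-h_N'$. Apply the uniform form of (ii) conditionally on $h_N'$. It shows that $\|g\|_{H^1}^2\ge\mathcal Dv_N(1)/4$ with probability tending to one.

If $s\ne1$, choose $s''\in(1/2,3/2)$ on the other side of $1$, and write $1=\lambda s+(1-\lambda)s''$. As $\log v_N(s)$ is affine in $s$, interpolation gives

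$$\frac{\|g\|_{H^1}^2}{v_N(1)}\le C\Big(\frac{\|g\|_{H^s}^2}{v_N(s)}\Big)^\lambda\Big(\frac{\|g\|_{H^{s''}}^2}{v_N(s'')}\Big)^{1-\lambda}.$$

The last factor is $O_P(1)$ by (12). Hence $v_N(s)/\|g\|_{H^s}^2=O_P(1)$ for every $s\in(1/2,3/2)$. The lower bound in (i) follows from

$$\mathbb P\big(\|h_N-g_N\|_{H^s}^2\le\kappa v_N(s)\big)^2\le\mathbb P\big(\|g\|_{H^s}^2\le4\kappa v_N(s)\big).$$

Finally, let $a\le1/4$, so that $\delta\le CN^{-3/4}$. By Proposition 2(iii),

$$\|\bar h_N-h_\infty\|_{H^s}^2/v_N(s)\le CN\delta^{1+2s-2s/s'}.$$

As $s'\uparrow3/2$, the exponent tends to $1+2s/3>4/3$. So the ratio tends to zero, and $h_\infty$ may replace $\bar h_N$. ∎

**Proof of Theorem 3.** We have $v_N(s)\asymp N^{(1-a)(2s-1)-1}$, which tends to zero exactly when $s<s_*(a)$. Proposition 2 gives convergence for $1/2<s<\min(s_*,3/2)$, and hence for all smaller $s$. If $s_*\le s<3/2$, then $a<1/2$ and $v_N(s)$ is bounded below. Theorem 4(i) with $g_N=h_\infty$ then excludes convergence. ∎

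## D Proofs for the FP-norm and the input gradient

**Proof of Corollary 5.** Take $\Omega=(-L-3,L+3)$ and $g=h_N-h_\infty$. Choose $\chi\in C_c^\infty(\Omega)$ equal to one on $[-L-2,L+2]$.

With probability tending to one, $g$ is affine on each half-line of $\{|x|>L+1\}$. By Theorem 3, $\|g\|_2\to0$ in probability, so the coefficients of these affine pieces tend to zero. Hence

$$\|(1-\chi)g\|_\gamma=o_P(1),\qquad\|(\chi g)'\|_2^2=\|g'\|_2^2+o_P(1).$$

Uniformly in $\xi$, we have $\gamma^{-2}=\xi^2/(4\pi^2B)+O(1)$. Plancherel's theorem gives

$$\|\chi g\|_\gamma^2=\frac{\|g'\|_2^2}{16\pi^4B}+o_P(1).$$

The same cutoff shows that $\|h_\infty\|_\gamma<\infty$, because $h_\infty\in H^1(\Omega)$.

For $a>0$, Theorem 3 gives $\|g'\|_2\to0$. For $a\le0$, Theorem 4 gives $\|g'\|_2^2=(1+o_P(1))\alpha\mathcal D$. This settles both cases with $a\ne0$.

For $a=0$, it remains to show that $\langle\chi g,h_\infty\rangle_\gamma\to0$. Frequencies $|\xi|\le\Lambda$ contribute at most $C_\Lambda\|g\|_2=o_P(1)$. The other frequencies contribute at most

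$$\|\chi g\|_\gamma\Big(\int_{|\xi|>\Lambda}\gamma^{-2}|\hat h_\infty|^2\Big)^{1/2}.$$

The first factor is $O_P(1)$, and the second tends to zero as $\Lambda\to\infty$. ∎

**Proof of Theorem 6(i).** By (12) with $s=1$, we may replace $h_N$ by $\tilde h_N$. For fixed $x$, (6) and the law of large numbers give

$$\nabla\tilde h_N(x)=S(x)+\alpha\sum_iw_ir_i\,\iota(x,q_i)+o_P(1).$$

The middle term has characteristic function $\big(1+\mathbb E[\exp(\mathrm i\alpha w\iota\,k\cdot r)-1]\big)^N$. By Lemma 10 and $N\delta=1/(2\alpha)$, this tends to the characteristic function of $\Pi_x$ for almost every $x$. Thus $\mathbb E\int_\Omega\Phi(\nabla\tilde h_N)$ has the stated limit.

By (10), changing one $q_i$ changes the integral by at most $C/N$. The Efron–Stein inequality bounds its variance by $C/N$. ∎

**Proof of Theorem 6(ii).** Put $\ell_N=\log N/\log\log N$, and fix a small $\kappa>0$. We use the fact that $k!=N^{b+o(1)}$ when $k\sim b\ell_N$. On $\mathcal G$, at points off the final hyperplanes, Lemma 9 gives

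$$\nabla h_N(x)=\alpha\sum_{i:\,x\in\Sigma(q_i)}w_ir_i\Big(\mathbf 1_{\{p(x,q_i^+)>0\}}-\mathbf 1_{\{p(x,q_i^-)>0\}}\Big)+O(1). \tag{13}$$

*Upper bound.* Take a $\delta$-net of $\Omega$ with $O(N^d)$ points. At each net point $x$, the number of indices with $|p(x,q_i)|\le(C_1+1)\delta$ is binomial with bounded mean. It is at least $k$ with probability at most $C^k/k!$. By a union bound, with probability tending to one no point of $\Omega$ lies in more than $(d+\kappa)\ell_N$ slabs. Then (13) gives

$$\operatorname{Lip}(h_N)\le(d+\kappa)\alpha m_*\ell_N+C.$$

*Lower bound.* Take $(x_0,w_0,r_0)$ from (4). Choose a closed ball $\mathcal U\subset\Omega\cap\{|x|<L\}$ around $x_0$, a neighbourhood $\mathcal W$ of $(w_0,r_0)$, and $\tau_0\in(0,C_1)$, so that on $\mathcal U\times\mathcal W$:

- $|wr-w_0r_0|\le\kappa$;
- every $|e\cdot(x-x_j)|$ is bounded away from zero;
- $\tau_x$ has constant sign, and $|\tau_x|\ge2\tau_0$.

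Call $i$ *good for* $x\in\mathcal U$ if $(w_i,r_i)\in\mathcal W$ and $|p(x,q_i)|\le\tau_0\delta$. For large $N$ a good index is regular, so on $\mathcal G$,

$$p(x,q_i^\pm)=p(x,q_i)\pm\delta\,\tau_x(w_i,r_i)+o(\delta).$$

Its bracket in (13) therefore equals $\operatorname{sgn}\tau_x$.

Let $k=\lfloor d(1-2\kappa)\ell_N\rfloor$. Let $E_x$ be the event that exactly $k$ slabs contain $x$ and that all their indices are good for $x$. On $E_x\cap\mathcal G$, the network is differentiable at $x$, and

$$|\nabla h_N(x)|\ge k\alpha(m_*-\kappa)-C. \tag{14}$$

For large $N$, an index is good for $x$ with probability $b_0/N$, and its slab contains $x$ with probability $b_1/N$. The constants $b_0,b_1>0$ do not depend on $x\in\mathcal U$ or on $N$. Thus

$$\pi_N:=\mathbb P(E_x)\sim\exp(-b_1)\,b_0^k/k!=N^{-d(1-2\kappa)+o(1)}.$$

Take a grid in $\mathcal U$ with spacing $N^{\kappa-1}$. It has order $N^{d(1-\kappa)}$ points, so the expected number of grid points where $E_x$ occurs tends to infinity. For distinct grid points,

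$$\mathbb P\big(x,x'\in\Sigma(q)\big)\le C\delta\,\mathbb P\big(|e\cdot(x-x')|\le2C_1\delta\big)\le CN^{-1-\kappa}.$$

Summing over the number $j$ of slabs that contain both points, we get

$$\begin{aligned}\mathbb P(E_x\cap E_{x'})&\le\sum_{j=0}^k\frac{(CN^{-\kappa})^j\,b_0^{2(k-j)}}{j!\,((k-j)!)^2}\Big(1-\frac{2b_1}N+CN^{-1-\kappa}\Big)^{N-2k}\\&\le(1+o(1))\,\pi_N^2\exp(Ck^2N^{-\kappa})=(1+o(1))\,\pi_N^2 .\end{aligned}$$

By Chebyshev's inequality, some $E_x$ occurs with probability tending to one. Apply (14) and let $\kappa\downarrow0$. ∎

**Proof of Theorem 7.** We first show that $J=\nabla h_\infty-S$ is nonzero. By (6) and Lemma 10, the gradients $\nabla\bar h_N$ converge boundedly almost everywhere. Since $\bar h_N\to h_\infty$ uniformly, their limit is $\nabla h_\infty$, and

$$J(x)=\frac1{2L}\,\mathbb E[wr\,\tau_x].$$

This field is bounded, and it is continuous in $\{|x|<L\}$ away from the training points. Take $j$ with $c_j\ne0$ and a unit vector $n$. As $t\downarrow0$, formula (2) gives

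$$n\cdot\big(J(x_j-tn)-J(x_j+tn)\big)\longrightarrow\frac{c_j}{2L}\,\mathbb E\Big[w^2|e\cdot n|\big(|r|^2+|(x_j)_\perp|^2\big)\Big]\ne0 .$$

So there is $\zeta\in C_c^\infty(\Omega;\mathbb R^d)$ with $|\zeta|\le1$ and $\int J\cdot\zeta=2b>0$.

The measure $\mu$ gives no mass to any hypersurface $\{q:p(x,q)=0\}$. By weak convergence of the empirical measures, Lemma 9 therefore applies with some $\varepsilon\to0$. It gives $|h_N-\tilde h_N|\le C\varepsilon$. By (5) and weak convergence, $\tilde h_N\to h_\infty$ pointwise and boundedly. Hence $\|h_N-h_\infty\|_2\to0$. Writing $G_N=\nabla h_N-\nabla h_\infty$ and integrating by parts, we get $\int G_N\cdot\zeta\to0$.

Let $\Sigma_N=\bigcup_i\Sigma(q_i)$. Its volume is at most $CN\delta=C_2/\alpha$, with $C_2$ independent of $\alpha$. Outside $\Sigma_N$, Lemma 9 gives

$$\nabla h_N(x)=\frac1N\sum_iU(q_i)\mathbf 1_{\{p(x,q_i)>0\}}+O(\varepsilon).$$

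The average tends to $S(x)$ pointwise and boundedly on $\Omega$. Thus $\|G_N+J\|_{L^2(\Omega\setminus\Sigma_N)}\to0$, and

$$\int_{\Sigma_N}G_N\cdot\zeta=\int_{\Omega\setminus\Sigma_N}J\cdot\zeta+o(1)\ge2b-\frac{C_2\|J\|_{L^\infty}}\alpha+o(1).$$

Set $\alpha_*=C_2\|J\|_{L^\infty}/b$. For $\alpha\ge\alpha_*$, the right side is at least $b+o(1)$. The Cauchy–Schwarz inequality on $\Sigma_N$ then gives $\liminf\|G_N\|_2^2\ge b^2\alpha/C_2$. ∎
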